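# Heavy Tails, Holding Times and Rice's Formula: a Sharp One-Sided Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Smooth Sign Accuracy (SSA) predictor is tuned to a prescribed holding time, the mean duration between its sign changes, through a formula that assumes Gaussian noise. We ask whether heavy tails can make the true holding time fall short of this nominal value $h$. For every nonnegative unimodal filter with $h\ge4$, we show that the true value is at least $h-2/h$. The bound is uniform over a class of noise laws that includes Student's $t$ with at least one degree of freedom and the symmetric stable laws of index at least one. In continuous time the correction disappears: Rice's Gaussian formula is an upper bound for the zero-crossing rate of every compactly supported unimodal moving average of a subordinated Brownian motion. The leading constant one is optimal for every noise law, because the sine filter has a distribution-free holding time. For the infinite-length SSA smoother of an autoregressive target of order one, the nominal value is an exact lower bound even under stationary stochastic volatility.

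## 1 Introduction

A predictor used for decisions should not change sign too often. The SSA approach of Wildi (2026a) makes this precise by maximizing accuracy subject to a prescribed *holding time* (HT). The constraint is imposed on the first-order autocorrelation $\rho$ of the filter. It is translated into a duration by the formula $h=\pi/\arccos\rho$, the discrete counterpart of the formula of Rice (1944); see Kedem (1994). The extensions in Wildi (2026b,c) rest on the same Gaussian translation.

Economic data are often heavy-tailed. In the simulations of Wildi (2026a, Appendix A), a nominal HT of 12.8 becomes 13.3 under $t$-noise with 4 degrees of freedom, and 14.1 with 2.1 degrees of freedom. This positive bias is explained there heuristically, by the long response of the filter to an outlier. We ask whether its sign can be proved: *is the Gaussian holding time a guarantee under heavy tails?*

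No such principle holds for stationary processes in general. Barnett and Kedem (1998) show that the crossing rate can be arbitrarily larger or smaller than that of a Gaussian process with the same autocorrelation. The closest work on filtered noise that we know is Biermé and Desolneux (2012), who express the mean crossings of shot noise through a joint characteristic function and recover Rice's formula in the high-intensity limit. We also start from characteristic functions, but we seek an inequality that holds far from the Gaussian limit, including for infinite variance. We are not aware of an earlier comparison of this kind.

The answer depends on the shape of the filter. For unimodal filters the guarantee holds up to an error $2/h$ in discrete time, and exactly in continuous time. For filters that are merely nonnegative, heavy tails can reduce an arbitrarily large nominal HT to nearly two. The main step is an inequality of Wirtinger type that holds simultaneously for all concave functions of the squared filter weights.

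Section 2 introduces the setting; Section 3 presents the comparison and applies it to SSA; Section 4 treats continuous time and the role of the assumptions; Section 5 considers dependent volatility; Section 6 concludes. The longer proofs are in the Appendix.

## 2 Holding Time and Heavy Tails

Let $\epsilon_t$ be independent and identically distributed (iid), symmetric and without atoms. Let $y_t=\sum_{k=0}^{L-1}b_k\epsilon_{t-k}$, where $\mathbf b\ne\mathbf 0$, and put $b_k=0$ for all other $k$. The crossing rate and the HT are
$$p=P(y_ty_{t-1}<0),\qquad ht=1/p.$$
The *nominal* HT $h$ depends on the weights only:
$$\rho=\frac{\sum_k b_kb_{k-1}}{\sum_k b_k^2},\qquad \omega=\arccos\rho,\qquad h=\frac{\pi}{\omega}.$$
For Gaussian noise, $ht=h$. We call $\mathbf b$ *unimodal* if $0\le b_0\le\dots\le b_m\ge\dots\ge b_{L-1}\ge0$ for some $m$. In that case $0<\omega\le\pi/2$.

Our assumptions concern the characteristic function $E e^{iu\epsilon_t}=e^{-\psi(u)}$.

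- **(H1)** $\psi(u)=\Phi(u^2)$ with $\Phi$ concave on $[0,\infty)$.
- **(H2)** $\psi$ is convex.

Since $\Phi\ge0$, (H1) implies that $\Phi$ is nondecreasing. By Hölder's inequality, every scale mixture of centered Gaussians satisfies (H1). Condition (H2) excludes tails heavier than Cauchy.

Both conditions hold for the stable laws $\psi=|u|^\alpha$ with $1\le\alpha\le2$, the normal inverse Gaussian laws $\psi\propto\sqrt{a^2+u^2}-a$, and the logistic law $\psi=\log(\sinh(\pi u)/\pi u)$. They also hold for Student's $t$ with $df\ge1$. This law is a Gaussian scale mixture, and its characteristic function is proportional to
$$\int_{|u|}^\infty e^{-x}(x^2-u^2)^{(df-1)/2}\,dx.$$
The integrand is log-concave on the cone $x>|u|$, so the integral is log-concave in $u$ (Prékopa, 1973).

Proposition 1 of Wildi (2026a) shows that $h\le L+1$, with equality for the *sine filter* $b_k=\sin((k+1)\pi/(L+1))$. We first observe that this result is distribution-free.

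**Proposition 1.** *Let $y_t=f(\epsilon_t,\dots,\epsilon_{t-L+1})$, where $f$ is odd, the $\epsilon_t$ are iid symmetric random elements of a vector space, and $P(y_t=0)=0$. Then $ht\le L+1$. The sine filter attains equality for every symmetric real noise without atoms.*

**Proof**: Put $e_t=\epsilon_t$ for $0\le t\le L$, and extend by $e_{t+L+1}=-e_t$. Any $L+1$ consecutive terms have the law of $(\epsilon_0,\dots,\epsilon_L)$. The corresponding output $\tilde y_t$ therefore changes sign with probability $p$ at each step. Since $\tilde y_{t+L+1}=-\tilde y_t$, it changes sign at least once in $L+1$ steps, so $(L+1)p\ge1$.

For the sine filter, $\sin((t-j+1)\pi/(L+1))\,e_j$ has period $L+1$ in $j$. Hence
$$\tilde y_t=\sum_{j=0}^L\sin\big((t-j+1)\pi/(L+1)\big)\,\epsilon_j.$$
This is a sinusoid in $t$ with half-period $L+1$, so it changes sign exactly once in $L+1$ steps. ∎

Averaging over cyclic shifts is a classical device of fluctuation theory. Mykkeltveit (1972) combined it with sinusoidal weights in his study of de Bruijn graphs.

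## 3 Comparison with the Gaussian Formula

We interpolate consecutive weights by sinusoids. For $k=0,\dots,L$ let
$$X_k(\theta)=\frac{b_{k-1}\sin(\omega-\theta)+b_k\sin\theta}{\sin\omega}.$$
Then $X_k(0)=b_{k-1}$ and $X_k(\omega)=b_k$. The definition of $\omega$ gives
$$\sum_kX_k(\theta)^2=\|\mathbf b\|^2\quad\text{for all }\theta.\tag{1}$$
Define
$$G(r)=\sum_k\psi(rb_k),\qquad \Delta(r,\theta)=\sum_k\psi(rX_k(\theta))-G(r),$$
$$W(\theta)=\cot(\theta-\omega)-\cot\theta=\frac{\sin\omega}{\sin\theta\,\sin(\theta-\omega)}.$$
The kernel $W$ is negative on $(0,\omega)$ and positive on $(\omega,\pi)$. The function $\Delta$ vanishes at its poles $0,\omega,\pi$. For Gaussian noise it vanishes everywhere, by (1).

The next two propositions need only the following consequence of (H2).

- **(H2′)** $\psi$ is locally Lipschitz and $\liminf_{u\to\infty}\psi(u)/u>0$.

**Proposition 2.** *Assume (H1), (H2′) and $\rho\ge0$. Then*
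$$p-\frac1h=\frac1{\pi^2}\int_0^\infty e^{-G(r)}\int_0^\pi W(\theta)\big(1-e^{-\Delta(r,\theta)}\big)\,d\theta\,\frac{dr}r,\tag{2}$$
*and the integral converges absolutely.*

The central fact is that the term of (2) which is linear in $\Delta$ has a definite sign.

**Proposition 3.** *Assume (H1), (H2′) and that $\mathbf b$ is unimodal. Then, for every $r>0$,*
$$\int_0^\pi W(\theta)\,\Delta(r,\theta)\,d\theta\le0.\tag{3}$$

**Theorem 1.** *Let $\mathbf b$ be unimodal and let the noise satisfy (H1).*

1. *Under (H2′), with $Q(x)=e^{-x}-1+x$,*
$$p\le\frac1h+\mathcal E,\qquad \mathcal E=\frac1{\pi^2}\int_0^\infty e^{-G(r)}\int_0^\omega|W(\theta)|\,Q(\Delta(r,\theta))\,d\theta\,\frac{dr}r.\tag{4}$$
2. *Under (H2), if $h\ge4$, then $\mathcal E\le2/h^3$ and*
$$\boxed{\;h-\frac2h\;\le\;ht\;\le\;L+1.\;}\tag{5}$$

The proofs are in the Appendix. The lower bound in (5) depends neither on the noise law nor on the filter length. Its leading term cannot be improved for any noise, since the sine filters have $ht=h$. For $\rho=0.97$, where $h=12.79$, it guarantees $ht\ge12.63$, even for Cauchy noise.

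We now apply the theorem to SSA. Let $\mathbf M$ be the $L\times L$ matrix with entries $1/2$ next to the diagonal and zero elsewhere. Its largest eigenvalue is $\rho_{max}=\cos(\pi/(L+1))$. Let $\boldsymbol\gamma$ be the weights of the mean-square optimal predictor, with autocorrelation $\rho_{MSE}$. The SSA predictor maximizes $\mathbf b'\boldsymbol\gamma$ subject to $\mathbf b'\mathbf b=l$ and $\mathbf b'\mathbf{Mb}=l\rho_1$.

**Corollary 1.** *If $\boldsymbol\gamma$ is unimodal and $\rho_{MSE}<\rho_1<\rho_{max}$, then the SSA predictor is unimodal. Under (H1) and (H2) it therefore satisfies (5) with $h=\pi/\arccos\rho_1$, provided $h\ge4$.*

**Proof**: We use the form of the solution found by Wildi (2026a). For $\nu>2\rho_{max}$ put $\mathbf N=\nu\mathbf I-2\mathbf M$ and $\mathbf b=\mathbf N^{-1}\boldsymbol\gamma$. The Neumann series shows that $\mathbf b\ge0$.

The autocorrelation of $\mathbf b$ tends to $\rho_{MSE}$ as $\nu\to\infty$. It tends to $\rho_{max}$ as $\nu\downarrow2\rho_{max}$, because $\boldsymbol\gamma$ is not orthogonal to the sine filter. Choose $\nu$ so that it equals $\rho_1$, and take $l=\mathbf b'\mathbf b$, the scale being immaterial. Every feasible $\mathbf c$ has $\mathbf c'\mathbf{Nc}=\mathbf b'\mathbf{Nb}$. Since $\mathbf N$ is positive definite, the Cauchy–Schwarz inequality gives $\mathbf c'\boldsymbol\gamma=\mathbf c'\mathbf{Nb}\le\mathbf b'\boldsymbol\gamma$, with equality only for $\mathbf c=\mathbf b$. So $\mathbf b$ is the SSA predictor, and
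$$(\nu-2)b_k-(b_{k+1}-2b_k+b_{k-1})=\gamma_k.$$

If $\nu\le2$, then $\mathbf b$ is concave and hence unimodal. If $\nu>2$ and $\mathbf b$ is not unimodal, there are local maxima at $i<k$ and a local minimum at $j\in(i,k)$ with $b_j<\min(b_i,b_k)$. Then $\gamma_i\ge(\nu-2)b_i>(\nu-2)b_j\ge\gamma_j$, and likewise $\gamma_k>\gamma_j$. This contradicts the unimodality of $\boldsymbol\gamma$. ∎

## 4 Interpretation

### 4.1 Rice's Formula as an Upper Bound

The remainder in (4) comes from the short arc $(0,\omega)$ between two observations. It disappears in continuous time, and so does the need for (H2).

Let $Z$ be a two-sided Brownian motion, time-changed by an independent, strictly increasing subordinator. Its characteristic exponent has the form
$$\psi(u)=au^2+\int_0^\infty(1-e^{-\sigma u^2})\,\Pi(d\sigma).\tag{6}$$
This covers the Student, variance gamma and normal inverse Gaussian processes, and the symmetric stable processes of every index $0<\alpha\le2$.

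**Theorem 2.** *Let $\beta\ge0$ be a nonzero, unimodal, absolutely continuous function on $\mathbb R$, supported in $[0,T]$, with $\beta'\in L^2$. Let $N$ be the number of sign changes on $[0,1]$ of $Y(t)=\int\beta(t-s)\,dZ(s)$. Then*
$$\frac1T\;\le\;E[N]\;\le\;\frac1\pi\,\frac{\|\beta'\|_2}{\|\beta\|_2}.\tag{7}$$
*For $\beta(s)=\sin(\pi s/T)$ on $[0,T]$, both bounds are attained for every $Z$.*

The proof is in the Appendix. The right-hand side of (7) is Rice's formula, so Brownian motion maximizes the crossing rate in this class. The inequality between the two outer terms is Wirtinger's inequality.

### 4.2 The Role of the Assumptions

*Nonnegative weights are not enough.* Take Cauchy noise and any unimodal filter, and append $m$ pairs of weights $(0,m^{-2/3})$. The lag-one autocovariance is unchanged and $\|\mathbf b\|^2$ increases by $m^{-1/3}$, so $h$ converges to its original value as $m\to\infty$. The appended parts of $y_t$ and $y_{t-1}$ use disjoint innovations. They are independent Cauchy variables of scale $m^{1/3}$, and so $ht\to2$.

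*Light tails can reverse the bias.* For $L$ equal weights, $y_t=S+\epsilon_t$ and $y_{t-1}=S+\epsilon_{t-L}$, where $S$ is the common part. For uniform or Gaussian noise of unit variance, the local limit theorem gives $p\sim E|\epsilon_1-\epsilon_2|/\sqrt{2\pi L}$. The expectation equals $2/\sqrt3$ and $2/\sqrt\pi$, respectively. Uniform noise thus has $ht/h\to\sqrt{3/\pi}<1$, and (5) fails for large $L$.

## 5 Dependence

Now let $\epsilon_t=\sigma_tg_t$, where the $g_t$ are iid standard Gaussian and $(\sigma_t)$ is an independent, positive, stationary process with $E\log^+\sigma_t<\infty$.

No filter of finite length has a useful guarantee over this class. Let $\log\sigma_t=\Lambda\cdot((t+U)\bmod n)$, with $U$ uniform on $\{0,\dots,n-1\}$. As $\Lambda\to\infty$, the most recent innovation with nonzero weight dominates $y_t$, except at up to $L$ of the $n$ phases. Letting $n\to\infty$ then gives $ht\to2$.

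The situation differs for $L=\infty$. Take an AR(1) target $\gamma_k=\lambda^k$ with $0\le\lambda<1$, and write $\nu=\mu+1/\mu$ with $0<\mu<1$. The square-summable solution of the SSA difference equation with $b_{-1}=0$ is $b_k\propto\sum_{j=0}^k\lambda^j\mu^{k-j}$. For these filters the guarantee is exact.

**Theorem 3.** *Let $b_k=\sum_{j=0}^k\lambda_1^j\lambda_2^{k-j}$ for $k\ge0$, where $0\le\lambda_2\le\lambda_1<1$ and $\lambda_1>0$. Then $ht\ge h$ for every volatility process as above.*

**Proof**: Put $a=\lambda_1+\lambda_2$ and $c=\lambda_1\lambda_2$. Then $y_{t+1}=ay_t-cy_{t-1}+\epsilon_{t+1}$ and $\rho=a/(1+c)$. Given $\sigma$, the process is Gaussian. Let
$$A_t=\operatorname{Var}(y_t\mid\sigma),\quad C_t=\operatorname{Cov}(y_t,y_{t-1}\mid\sigma),\quad m_t=C_t/A_t,\quad n_t=C_{t+1}/A_t.$$
The recursion gives $n_t=a-cm_t$. Since $\lambda_1b_k\le b_{k+1}\le ab_k$ for $k\ge0$, we have $\lambda_1\le n_t\le a$ and $0<m_t\le1/\lambda_1$.

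The variable $\log A_{t+1}-\log A_t=\log n_t-\log m_{t+1}$ is bounded below and is the increment of a stationary sequence. By the ergodic theorem it is integrable with mean zero. Hence $x_t=\frac12\log(n_t/m_t)$ has mean zero, and $x_t\ge\log\lambda_1$.

The squared conditional correlation of $y_t$ and $y_{t+1}$ is $n_tm_{t+1}$. Therefore
$$\pi p=E\,F(\log n_t+\log m_{t+1}),\qquad F(x)=\arccos e^{x/2},$$
and $F$ is concave on $(-\infty,0]$. Among integrable pairs with given marginals, the oppositely ordered pair has the smallest sum in convex order (Tchen, 1980). As $n_t$ is a nonincreasing function of $m_t$,
$$\pi p\le E\,F(\log n_t+\log m_t)=E\,g(x_t),$$
where $g(x)=\arccos(a/D(x))$ and $D(x)=e^x+ce^{-x}$. Here we used $\sqrt{n_tm_t}\,D(x_t)=n_t+cm_t=a$.

For $x>\log\lambda_1$, the function $D$ is increasing and exceeds $a$, and
$$g'=\frac aD\sqrt{\frac{D^2-4c}{D^2-a^2}}.$$
This derivative decreases because $a^2\ge4c$. Jensen's inequality gives $\pi p\le g(0)=\arccos\rho$. ∎

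## 6 Conclusion

For unimodal filters, the Gaussian calibration of the holding time remains a guarantee under heavy tails. It is exact in continuous time and valid up to $2/h$ in discrete time. SSA smoothing preserves unimodality, and for autoregressive targets of order one the infinite-length predictor is also protected against stochastic volatility.

Two questions remain. We do not know whether the term $2/h$ in (5) can be removed. Also, the Hodrick–Prescott designs simulated by Wildi (2026a) have small negative side lobes, so Theorem 1 does not apply to them as stated. Section 4.2 shows that any extension must restrict the shape of the filter's tail.

## Appendix: Proofs

**Proof of Proposition 2**: Let $\chi(u,v)=Ee^{i(uy_{t-1}+vy_t)}$, and define
$$\mathcal T(f)=\lim_{\delta\downarrow0}\int_\delta^{1/\delta}\!\!\int_\delta^{1/\delta}\frac{f(u,v)-f(-u,v)}{uv}\,du\,dv.$$
The integral $\frac2\pi\int_\delta^{1/\delta}\sin(uy)\,du/u$ converges boundedly to $\operatorname{sign}y$. Applying this to $y_{t-1}$ and $y_t$ gives $p=\frac12+\mathcal T(\chi)/\pi^2$.

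Put $r(u,v)=(u^2+2\rho uv+v^2)^{1/2}$, and let $\varphi$ decrease continuously from 1 to 0 on $[0,\infty)$. The integrand of $\mathcal T(\varphi\circ r)$ has constant sign, since $\rho\ge0$. The substitution $v=tu$ and Frullani's integral give
$$\mathcal T(\varphi\circ r)=-\int_0^\infty\log\frac{r(1,t)}{r(-1,t)}\,\frac{dt}t,$$
which does not depend on $\varphi$. The Gaussian choice $\varphi(r)=e^{-r^2/2}$ shows that $\frac12+\mathcal T(\varphi\circ r)/\pi^2=1/h$. Taking $\varphi=e^{-G}$ yields
$$p-1/h=\mathcal T(\chi-e^{-G\circ r})/\pi^2.$$

On the half-plane $v>0$, substitute $u=r\sin(\omega-\theta)/\sin\omega$ and $v=r\sin\theta/\sin\omega$. Then $\chi=e^{-G-\Delta}$ and $du\,dv/(uv)=-W(\theta)\,d\theta\,dr/r$, which gives (2).

It remains to check absolute convergence. By (1) and (H2′), both $G$ and $G+\Delta$ are at least $c_1r-c_2$ with $c_1>0$, uniformly in $\theta$. By (H1) and (H2′), $|\psi'(u)|\le C(1+|u|)$. Hence $|\Delta|\le C'r(1+r)\operatorname{dist}(\theta,\{0,\omega,\pi\})$, which suffices. ∎

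**Proof of Proposition 3**: We write the integral in (3) as an action along the interpolated filter, and compare it with a sine arc of the same height. This follows the classical method of fields of extremals in the calculus of variations.

Replacing $\psi$ by $\psi(r\,\cdot)$, we may take $r=1$. We may also take $\Phi$ smooth on $[0,\infty)$. Indeed, average $\Phi(t+\delta s)$ against a smooth probability density in $s\in[1,2]$. This preserves concavity and does not increase $\Phi'\ge0$, so dominated convergence applies as $\delta\downarrow0$. Denote the integral in (3) by $I$.

*Step 1: the action.* For a smooth $\pi$-periodic $f$, let
$$\tilde f(\theta)=\text{p.v.}\int_{-\pi/2}^{\pi/2}f(\theta+\alpha)\cot\alpha\,d\alpha.$$
This operation commutes with differentiation and annihilates constants. The principal value of $\int Wf$ over a period equals $\tilde f(\omega)-\tilde f(0)$.

Apply this to $f=\psi\circ X_k$, using $X_k(\theta+\alpha)=X_k(\theta)\cos\alpha+X_k'(\theta)\sin\alpha$. We obtain
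$$I=\sum_{k=0}^L\int_0^\omega K(X_k,X_k')\,d\theta,\tag{8}$$
where
$$K(x,z)=\text{p.v.}\int_{-\pi/2}^{\pi/2}\partial_\alpha[\psi(\xi)]\cot\alpha\,d\alpha,\qquad \xi=x\cos\alpha+z\sin\alpha.$$
The function $K$ is smooth and even in $z$. Integration by parts gives $\partial_zK=\text{p.v.}\int\psi'(\xi)\,d\alpha/\sin\alpha$. Hence, with $R^2=x^2+z^2$,
$$z\,\partial_zK-K=\int_{-\pi/2}^{\pi/2}\xi\,\psi'(\xi)\,d\alpha=R^2M(R),\tag{9}$$
where
$$M(R)=4\int_0^{\pi/2}\Phi'(R^2\sin^2\alpha)\sin^2\alpha\,d\alpha.$$
Since $\Phi$ is concave, $M$ is nonincreasing.

Let $H$ be the largest value of any $X_k$ on $[0,\omega]$. By (1), subtracting a linear function from $\Phi$ does not change $I$. From now on we use only the concavity of $\Phi$, so we may arrange that $M(H)=0$. Then $M\ge0$ on $[0,H]$ and $M\le0$ on $[H,\infty)$.

*Step 2: monotone pieces.* Fix $0\le x<H$ and put $z_0(x)=\sqrt{H^2-x^2}$. By (9), $\partial_z(K/z)=R^2M(R)/z^2$. So $K/z$ attains its maximum over $z>0$ at $z_0$, and
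$$K(x,z)\le V'(x)\,|z|\quad\text{for all }z,\qquad V(x)=\int_0^x\frac{K(y,z_0(y))}{z_0(y)}\,dy.\tag{10}$$
Equality holds on the circle $R=H$. With $f(\theta)=\psi(H\sin\theta)$,
$$V(H)=\int_0^{\pi/2}K(H\sin\theta,H\cos\theta)\,d\theta=\tilde f(\pi/2)-\tilde f(0)=0,\tag{11}$$
because $f$ is symmetric about both $0$ and $\pi/2$.

*Step 3: flat pieces.* We claim that
$$K(x,z)\le0\quad\text{if }|z|\le x\text{ and }R\le H.\tag{12}$$
By continuity we may write $(x,|z|)=R(\sin\theta,\cos\theta)$ with $R>0$ and $\pi/4\le\theta<\pi/2$. Put $m(\alpha)=\Phi'(R^2\sin^2\alpha)$, which is nonincreasing on $[0,\pi/2]$. The derivative of $\psi(R\sin\alpha)$ is the odd function $R^2m(\alpha)\sin2\alpha$, and
$$\cot(\alpha-\theta)+\cot(\alpha+\theta)=\frac{\sin2\alpha}{\sin^2\alpha-\sin^2\theta}.$$
It follows that
$$\frac K{R^2}-M(R)\cos2\theta=\text{p.v.}\int_0^{\pi/2}m(\alpha)\Big[\frac{\sin^22\alpha}{\sin^2\alpha-\sin^2\theta}-4\cos2\theta\,\sin^2\alpha\Big]d\alpha.$$
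The bracket is the derivative of
$$J(\alpha)=2\cos^2\theta\,\Big(\sin2\alpha-\tan\theta\,\log\Big|\frac{\tan\theta+\tan\alpha}{\tan\theta-\tan\alpha}\Big|\Big).$$
This function vanishes at $0$ and $\pi/2$ and has a symmetric logarithmic singularity at $\theta$. The principal value therefore equals $-\int_0^{\pi/2}m'J\,d\alpha$.

Since $\log\frac{1+t}{1-t}\ge2t$ for $0\le t<1$, and $\tan\theta\ge1$,
$$\tan\theta\,\log\Big|\frac{\tan\theta+\tan\alpha}{\tan\theta-\tan\alpha}\Big|\ge2\min\Big(\tan\alpha,\frac{\tan^2\theta}{\tan\alpha}\Big)\ge2\min(\tan\alpha,\cot\alpha)\ge\sin2\alpha.$$
Thus $J\le0$ and $-\int m'J\le0$. Consequently $K\le R^2M(R)\cos2\theta\le0$, which proves (12).

*Step 4: summation.* Let $B=\max_kb_k$. Each $X_k$ is a nonnegative sinusoid on $[0,\omega]$. It consists of a monotone piece between the levels $b_{k-1}$ and $b_k$, and possibly a symmetric cap above the level $\max(b_{k-1},b_k)$.

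A cap has length at most $\omega\le\pi/2$, so $|X_k'|\le X_k$ on it. Its value of $R$ equals its height, which is at most $H$. By (12), the integrand in (8) is nonpositive on all caps.

By unimodality, the monotone pieces together traverse $[0,B]$ once upward and once downward. By (10) they contribute at most $2V(B)$. If $B=H$, this is zero by (11). If $B<H$, some cap has height $H$ and a base at or below $B$. Its part above level $B$ lies on the circle $R=H$, and so contributes exactly $2(V(H)-V(B))=-2V(B)$. In both cases $I\le0$. ∎

**Proof of Theorem 1**: Insert $1-e^{-\Delta}=\Delta-Q(\Delta)$ in (2). The linear term is nonpositive by Proposition 3, and $WQ(\Delta)\ge0$ on $(\omega,\pi)$. This proves Assertion 1.

For Assertion 2, the upper bound in (5) is Proposition 1. To estimate $\mathcal E$, parametrize $(0,\omega)$ by $s=\sin\theta/(\sin\theta+\sin(\omega-\theta))$, and put $q=s(1-s)$. Then
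$$|W|\,d\theta=\frac{ds}q,\qquad X_k=\kappa x_k,\qquad x_k=(1-s)b_{k-1}+sb_k,$$
where $\kappa^{-2}=1-2q(1-\rho)$ by (1). In particular,
$$0\le\kappa^2-1\le4q\tan^2(\omega/2).\tag{13}$$
Write $d_k=b_k-b_{k-1}$ and $A=rG'(r)$, using right derivatives throughout. By (H1), $0<A\le2G$.

*Upper bound for $\Delta$.* The convexity of $\psi$ and the concavity of $G$ in $r^2$ give
$$\Delta\le G(\kappa r)-G(r)\le\tfrac12(\kappa^2-1)A\le2q\tan^2(\omega/2)\,A.$$

*Lower bound for $\Delta$.* Since $\kappa\ge1$ and $\psi$ is convex,
$$-\Delta\le\sum_k\big[(1-s)\psi(rb_{k-1})+s\psi(rb_k)-\psi(rx_k)\big]\le qr\sum_k|d_k|\,|\psi'(rb_k)-\psi'(rb_{k-1})|.$$
The increments of $\psi'(rb_k)$ total at most $\psi'(rB)$ in absolute value on each side of the mode. The largest rise and the largest fall of $\mathbf b$ sum to at most $\sqrt2\|\mathbf d\|$. Hence
$$-\Delta\le\sqrt2\,q\,\|\mathbf d\|\,r\psi'(rB).$$
Here $\|\mathbf d\|=2\sin(\omega/2)\|\mathbf b\|$. Since $\psi'(u)/u$ is nonincreasing, $r\psi'(rB)\le AB/\|\mathbf b\|^2$. Finally, the Cauchy–Schwarz inequality gives
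$$2B^2=\sum_k|d_k|(b_k+b_{k-1})\le2\sin\omega\,\|\mathbf b\|^2.$$
Together these yield $-\Delta\le\eta qA$, where $\eta^2=8\sin^2(\omega/2)\sin\omega\le2\omega^3$.

*Integration.* For $h\ge4$ we have $\omega\le\pi/4$, and then $2\tan^2(\omega/2)\le\eta<0.92$. Thus $|\Delta|\le\eta qA$, and $Q(\Delta)\le Q(-\eta qA)$.

Now use $dr/r=dG/A$, the bound $A\le2G$, and the fact that $Q(-x)/x$ increases for $x>0$. This gives
$$\int_0^\infty e^{-G}Q(\Delta)\,\frac{dr}r\le\int_0^\infty e^{-G}\,\frac{Q(-2\eta qG)}{2G}\,dG=\frac12\sum_{j\ge2}\frac{(2\eta q)^j}j\le\frac{\eta^2q^2}{1-\eta/2}.$$
Since $\int_0^1q\,ds=1/6$ and $1-\eta/2>0.54>\pi/6$, we obtain $\mathcal E\le2\omega^3/\pi^3=2/h^3$. Therefore $ht\ge h/(1+2/h^2)\ge h-2/h$. ∎

**Proof of Theorem 2**: Put $\Omega=\|\beta'\|_2/\|\beta\|_2$. We first show that
$$P(Y(0)Y(t)<0)\le t\,\Omega/\pi\quad\text{for all }t>0.\tag{14}$$
The event is open, so its probability is lower semicontinuous under weak convergence. Replacing $a$ by $a+1/j$ in (6), restricting $\Pi$ to $(0,j]$ and letting $j\to\infty$, we may assume that $a>0$ and that $\psi''$ is bounded.

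Apply Assertion 1 of Theorem 1 to the unimodal filter $b_k=\beta(k/n)$, with noise of exponent $\psi/n$. We have $\|\mathbf d\|^2\le\|\beta'\|_2^2/n$ and $\|\mathbf b\|^2/n\to\|\beta\|_2^2$. Hence $\limsup n\omega_n\le\Omega$.

With positive constants independent of $n$, we have $cr^2\le G(r)\le Cr^2$ for large $n$. By (13) and the bound on $\psi''$,
$$|\Delta|\le\frac{Cr^2}n\Big((\kappa^2-1)\|\mathbf b\|^2+q\|\mathbf d\|^2\Big)\le\frac{C'qr^2}{n^2}\quad\text{on }(0,\omega_n).$$
As $Q(x)\le x^2e^{|x|}/2$, it follows that $\mathcal E=O(n^{-4})$. So $\limsup np_n\le\Omega/\pi$.

A union bound gives $P(y_0y_{\lfloor nt\rfloor}<0)\le nt\,p_n$. The pair $(y_0,y_{\lfloor nt\rfloor})$ converges in law to $(Y(0),Y(t))$, because its characteristic exponent is a Riemann sum for that of the limit. This proves (14).

The process $Y$ has the continuous version $\int\beta'(t-s)Z(s)\,ds$. Given the subordinator, each $Y(t)$ is a nondegenerate Gaussian variable, so almost surely $Y$ vanishes at no dyadic time. Thus $N$ is the increasing limit of the numbers of sign changes along dyadic grids, and (14) gives $E[N]\le\Omega/\pi$.

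For the lower bound, sample $Y$ with step $T/L$. Each sampled value is an odd function of $L$ consecutive iid symmetric blocks of increments of $Z$. Proposition 1 gives $E[N]\ge L/(T(L+1))$, and we let $L\to\infty$. For the sine kernel $\Omega=\pi/T$, so the two bounds coincide. ∎
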